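# Task Completion Time of Discrete Event Systems Under $k$ Cyber Attacks: A Power Law up to Polylogarithmic Factors for Finite Attack Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a supervisor needs to complete a task safely when an attacker may tamper with $k$ sensor readings or control commands. Let $T(k)$ be the best deadline that any supervisor can guarantee. For every finite, partially observed plant with finite attack languages, we prove a decidable trichotomy: $T$ is eventually infinite, or bounded, or equal to $k^\alpha$ up to polylogarithmic factors, where $\alpha\ge1$ is a computable real number. Every rational $\alpha\ge1$ occurs. The proof rests on a scaling theorem for two-player games on min-plus matrices. We also show that no such law holds when tasks are certified by the small language. The shortest certified task can have exponential length, and it is undecidable whether one exists for every $k$.

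## I. Introduction

A supervisor that cannot trust its sensors may have to repeat tests and postpone irreversible actions. Resilience therefore costs time, and a designer needs to know how this cost grows with the strength of the attacker.

Work on discrete event systems (DES) under attack has concentrated on whether a resilient supervisor exists. Sensor attacks are treated in [4], [5], and a limited number of actuator attacks in [6]. Joint attacks are described in [2] by the ALTER model, in which a reading may be replaced by any string of an attack language. Safety is then expressed by the *large language*, an upper bound on the closed-loop behavior.

To ensure that tasks can also be performed, Wang, Shu and Lin [1] study the lower bound, called the *small language*. They characterize the achievable small languages and propose combining safety with task performance. Lin, Wang, Chen and Yin [3] characterize when both bounds can equal a given language. In both papers the required strings are prescribed in advance. Here only the task is prescribed, and we ask how quickly it can be completed against $k$ attacks.

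This is a search game with lies [7], played on an arbitrary finite plant. The closest quantitative results come from automata theory. Hashiguchi [8] proved that boundedness of distance automata is decidable. Simon [9] showed that their shortest words of value $k$ can have length of order $k^p$ for any positive integer $p$. Colcombet and Löding [10] proved that boundedness of cost functions over finite trees is decidable. Decidability of tolerance to every budget can be derived from their work, and we claim no novelty for that consequence. Colcombet, Daviaud and Zuleger [11] obtained exact rational growth exponents for max-plus automata on words. We know of no earlier result giving a growth exponent for two-player games on min-plus automata. The related mean-payoff games with imperfect information are undecidable [12].

Our results assume a finite plant and finite attack languages. This covers deletion, replacement and bounded insertion, together with actuator attacks.

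First, we prove a scaling theorem. For $0<\lambda\le4$, a strategy that achieves value $k$ in $m$ rounds of a min-plus game yields one that achieves $k^\lambda$ in $m^\lambda$ rounds, up to polylogarithmic factors. Second, we deduce that an optimal deadline which is always finite but unbounded equals $k^\alpha$ up to such factors, with $\alpha$ computable. Third, we realize every rational $\alpha\ge1$. Fourth, we show that the corresponding quantity for the small language obeys no such law.

The difficulty is that the attacker decides when each part of a strategy ends, so the scale of the progress made in that part is not known beforehand. We cut the strategy tree using only past information and treat all scales at once. The nested cuts are in the spirit of Simon's factorization forests [13], and Lemma 3 uses a potential of the kind familiar from energy games. The proofs are self-contained.

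Section II gives the model, and Section III states the problem and the main theorem. Section IV proves it. Section V constructs the exponents, Section VI treats the small language, and Section VII concludes. Logarithms are to base 2.

## II. Discrete Event Systems under Budgeted Cyber Attacks

### A. Plant and supervisor

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$. The controllable, uncontrollable and observable events are $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o\ne\emptyset$. The natural projection is $P:\Sigma^*\to\Sigma_o^*$.

The task is to reach $Q_m$, and $q_0\notin Q_m$. Unsafe states are unmarked and have no outgoing transitions, so completing the task includes avoiding them.

The set of commands is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. A supervisor is any map $\mathcal S:\Sigma_o^*\to\Gamma$.

### B. Attacks in the two channels

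We use the model of [1], [2]. Each transition $tr=(q,\sigma,q')$ has a set $A_{tr}\subseteq\Sigma_o^*$ of possible *readings*, which contains the true reading $P(\sigma)$. If $tr$ is not attackable, then $A_{tr}=\{P(\sigma)\}$.

**Throughout the paper, every $A_{tr}$ is finite** and is listed explicitly. Let $\ell\ge1$ bound the lengths of the readings.

The attackable controllable events form a set $\Sigma_c^a\subseteq\Sigma_c$. We write $\Delta(\gamma)$ for the set of commands that agree with $\gamma$ outside $\Sigma_c^a$.

### C. Runs and their cost

A *run* under $\mathcal S$ starts in $q_0$ with the empty observation. One *step* from state $q$ with observation $t$ proceeds as follows.

1. The plant receives some $\gamma\in\Delta(\mathcal S(t))$. This costs 1 if $\gamma\ne\mathcal S(t)$.
2. If no event of $\gamma$ is feasible at $q$, the plant idles and the reading is empty.
3. Otherwise the plant takes a transition $tr$ with an event $\sigma\in\gamma$, and some $y\in A_{tr}$ is appended to $t$. This costs 1 if $y\ne P(\sigma)$.

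The cost of a run is the sum of these costs. A run is *unfinished* if it has not visited $Q_m$. Nothing is required after $Q_m$ is reached.

## III. Problem Statement

**Definition 1.** A supervisor *meets deadline $m$ under budget $k$* if no unfinished run of cost at most $k$ has $m$ steps. The least deadline met by some supervisor under budget $k$ is denoted by $T(k)$. If there is none, $T(k)=\infty$.

The supervisor may depend on $k$, and its memory is unrestricted.

**Example 1.** Let $G$ have one transition, which leads to a marked state by an event of $\Sigma_c^a$. No small language contains this event [1]. However, the attacker must pay for each step in which it disables the event, so $T(k)=k+1$.

**Completion Time Problem under Cyber Attacks (CTP-CA):** Given the plant and the attack model, determine the growth of $T(k)$.

**Theorem 1.** *Consider a finite plant with finite attack languages. One can compute a number $k_0$, at most exponential in a polynomial of the model size, such that exactly one of the following holds. It is decidable which.*

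1. *$T(k)=\infty$ for all $k\ge k_0$.*
2. *$T$ is bounded.*
3. *There are a real $\alpha\ge1$ and a constant $C$ such that*
$$
\frac{k^\alpha}{(\log k)^C}\le T(k)\le k^\alpha(\log k)^C\qquad(k\ge4).
$$

*In the third case, $\alpha$ can be computed from the model to any given precision.*

## IV. Problem Solutions

### A. Reduction to a distance game

Matrices are multiplied in the min-plus sense:
$$
(X\otimes Y)(p,q)=\min_j\big(X(p,j)+Y(j,q)\big).
$$
Inequalities and scalar multiples are entrywise.

A *distance game* of dimension $n$ has finite nonempty sets $\Gamma$ and $O$, an initial index $p_0$, and matrices $M(\gamma,\sigma)\in(\mathbb N\cup\{\infty\})^{n\times n}$. In each round, Max chooses $\gamma\in\Gamma$ and Min replies with $\sigma\in O$. The *value* of a play is the least entry in row $p_0$ of the product of its matrices. It starts at 0 and never decreases.

For $k>0$, let $U(k)$ be the least number of rounds in which Max can force value at least $k$, or $\infty$ if he cannot.

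For integer $k$, cap the entries of row $p_0$ at $k$. This standard construction (compare [12]) gives a reachability game on $\{0,\dots,k\}^n$ with update
$$
x'(q)=\min\Big(k,\ \min_p\big(x(p)+M(\gamma,\sigma)(p,q)\big)\Big).\tag{1}
$$
Hence $U(k)$ is computable, and $U(k)\le(k+1)^n$ whenever it is finite.

**Lemma 1.** *One can construct a distance game, of dimension $n$ polynomial in the model size and with finite entries at most $2n$, such that*
$$
U(k+1)\le\ell\,T(k),\qquad T(k)\le|Q|\,\big(U(k+1)+k\big).
$$

*Proof:* Max chooses commands and Min chooses observable events, so strategies of Max are supervisors. The indices are a symbol $\bot$ and the pairs $(q,y)$, where $q\notin Q_m$ and $y$ is a suffix of a reading, possibly empty. The string $y$ is the part of the reading not yet delivered. Let $p_0=(q_0,\varepsilon)$.

For each command $\gamma$, form a weighted graph on the indices. A step from $q$ under the issued command $\gamma$, with reading $y$ and unmarked target $q'$, gives an edge $(q,\varepsilon)\to(q',y)$ weighted by its cost. Add an edge of weight 0 to $\bot$ from every vertex on a cycle of weight 0.

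Let $M(\gamma,\sigma)(p,(q,y))$ be the distance in this graph from $p$ to $(q,\sigma y)$, or $\infty$ if there is no such vertex. Let $M(\gamma,\sigma)(p,\bot)$ be the distance from $p$ to $\bot$.

Suppose Max follows $\mathcal S$ and Min plays $t$. By construction, the value is at most $k$ exactly when there is an unfinished run of cost at most $k$ of one of two kinds:

- its observation has $t$ as a prefix; or
- it is infinite, and its whole observation is a proper prefix of $t$.

If $\mathcal S$ meets deadline $m$, neither kind exists for $|t|=\ell m$. This proves the first inequality.

Conversely, let $\mathcal S$ force a value above $k$ in $m$ rounds. An unfinished run of cost at most $k$ then has fewer than $m$ steps with a nonempty reading, and at most $k$ steps of positive cost. It cannot have $|Q|$ consecutive other steps, since a repeated state would give a run of the second kind. Its length is therefore less than $|Q|(m+k)$. ∎

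### B. Replaying a strategy tree

Fix $0<\lambda\le4$ and an integer $B\ge n+2$. Until the end of Section IV-C, constants in $O(\cdot)$ are absolute and effective. For $x,y\in\mathbb Z^n$, define the matrix
$$
D(x,y)(p,q)=\max\big(0,\ y(q)-x(p)\big),
$$
and let $D^\lambda(x,y)$ be its entrywise $\lambda$th power. Since $(a+b)^\lambda\le16(a^\lambda+b^\lambda)$,
$$
D^\lambda(x,z)\le16\,\big(D^\lambda(x,y)\otimes D^\lambda(y,z)\big).\tag{2}
$$

A *tree* is a finite rooted tree with at least one edge, in which each node $v$ carries a vector $x_v\in\{0,\dots,2^B\}^n$ and a time $\tau_v\in\{0,\dots,2^B\}$. Times increase strictly along edges. The entries of $x_v$ are its *heights*. The root is denoted by $o$. An *inner* node is one that is neither the root nor a leaf.

In each round of a *replay*, a player chooses any non-leaf node $v$, and an opponent replies with a child $v'$ of $v$. Nodes may be repeated or skipped. The *product* $\Pi$ of the replay is the min-plus product of the matrices $D^\lambda(x_v,x_{v'})$, in order. Its *duration* is the sum of the numbers $(\tau_{v'}-\tau_v)^\lambda$.

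**Definition 2.** For $K\ge1$, a tree is *$K$-scalable* if the player has a strategy that always stops after finitely many rounds and names a leaf $z$ such that
$$
K\,\Pi\ge D^\lambda(x_o,x_z),\qquad\text{duration}\le K(\tau_z-\tau_o)^\lambda .
$$

A set of *cut nodes*, containing the root and all leaves, divides a tree into *pieces*. Each piece extends from a non-leaf cut node down to the next cut nodes. The cut nodes, with their vectors and times, form the *outer tree*.

**Lemma 2.**

*(a) A tree of depth 1 is 1-scalable. A tree of depth 2 is 16-scalable.*

*(b) If all pieces are $K$-scalable and the outer tree is $K'$-scalable, then the tree is $KK'$-scalable.*

*(c) Let $a,b\ge1$. Replace the vectors $x_v$ by vectors $y_v$ such that $D(y_v,y_{v'})\le aD(x_v,x_{v'})$ on every edge and $D(x_o,x_z)\le bD(y_o,y_z)$ at every leaf. If the new tree is $K$-scalable, then the original tree is $(ab)^4K$-scalable.*

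*Proof:* For (a), follow a branch, and use (2) and $a^\lambda+b^\lambda\le2(a+b)^\lambda$.

For (b), follow the outer strategy. Implement its choice of a node by replaying the piece rooted there, and treat the named leaf as the opponent's reply. Each outer matrix and each outer duration is matched within the factor $K$. Scalar multiplication distributes over min-plus products, so this factor is lost only once.

For (c), use the same strategy. ∎

The next lemma tells the player which nodes to repeat and which to skip.

**Lemma 3.** *Suppose each non-leaf node $v$ has a mode, from a set of size $N$, and counters $c_1(v),\dots,c_r(v)\in\{0,\dots,4^B\}$, where $r\le n$. Suppose the counters vanish at the root and do not decrease along edges between non-leaf nodes. For some $K=(2^nNB)^{O(1)}$, the player has a strategy with the following properties.*

*(a) The first chosen node is the root. Each later one has the mode of the preceding reply.*

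*(b) After finitely many rounds the reply is a leaf $z$, and the player stops. The duration is at most $K(\tau_z-\tau_o)^\lambda$.*

*(c) The last chosen node $v$ satisfies $c_i(v)^\lambda\le K\hat c_i$ for all $i$. Here $\hat c_i$ is the sum of the $\lambda$th powers of the increments of $c_i$ over the edges used in all rounds but the last.*

*Proof:* Assume $\tau_o=0$. Let $\theta_v$ be the least of $1,2,4,\dots$ that exceeds $\tau_v$. Refine the mode of $v$ by adding $\theta_v$ and the set $\{i:c_i(v)>0\}$. There are at most $N'=2^nN(B+2)$ refined modes, and the root is alone in its mode. Below, "mode" means refined mode. Since modes will match, $\theta$ never decreases during the replay.

*The strategy.* Given the current sums $\hat c_i$, let $b_i$ be the least power of two in $[1,4^B]$ with $b_i^\lambda>\hat c_i$. Put $b_i=\infty$ if there is none. Among the non-leaf nodes of the current mode $s$, the player chooses one that maximizes
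$$
\frac{\tau_v}{\theta_v}-\sum_i\frac{c_i(v)}{b_i}.
$$
Denote this maximum by $F_b(s)$.

Consider a round $v\to v'$ with a non-leaf reply. Suppose it changes the mode from $s$ to $s'$ and the vector $b$ to $b'\ge b$. Write $e_i=c_i(v')-c_i(v)$. Since $v'$ is a candidate for the next maximum,
$$
F_{b'}(s')\ge F_b(s)+\frac{\tau_{v'}}{\theta_{v'}}-\frac{\tau_v}{\theta_v}-\sum_i\frac{e_i}{b'_i}.\tag{3}
$$
The definition of $b'$ gives $e_i<b_i'$. Thus one round lowers $F$ by at most $n+1$.

Take any finite initial sequence of rounds with non-leaf replies. At most $J=n(2B+1)$ of them change $b$. The others form at most $J+1$ consecutive *phases*, in each of which $b$ is constant. A phase is a walk on the modes. Decompose it into simple cycles and one simple path. In total, at most $R=(J+1)N'$ rounds lie outside the cycles, including the rounds that change $b$.

*Duration.* On a cycle, $\theta$ is constant. Summing (3) around the cycle gives
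$$
\sum_{\rm cycle}(\tau_{v'}-\tau_v)\le\theta\sum_{\rm cycle}\sum_i\frac{e_i}{b_i}.
$$
The left sum has at most $N'$ terms, and the right sum at most $nN'$. Comparing each term on the left with the largest term on the right, we obtain
$$
\sum_{\rm cycle}(\tau_{v'}-\tau_v)^\lambda\le N'(nN')^4\,\theta^\lambda\sum_{\rm cycle}\sum_i\Big(\frac{e_i}{b_i}\Big)^\lambda .
$$
Over a whole phase, $\sum(e_i/b_i)^\lambda\le1$ for each $i$, because $b_i$ does not change.

Let $\bar\theta$ be the latest value of $\theta$. Each round outside the cycles contributes at most $\bar\theta^\lambda$. The duration so far is therefore at most
$$
\big((J+1)(nN')^5+R\big)\,\bar\theta^\lambda .
$$
Every round contributes at least 1, and $\bar\theta\le2^{B+1}$. Hence a leaf $z$ is eventually returned. At that point $\bar\theta\le2\tau_z$, and the last round adds at most $\tau_z^\lambda$. This proves (b).

*Counters.* Initially $F=0$, and cycles do not change $F$. So $F\ge-(n+1)R$ when the last node $v$ is chosen. For finite $b_i$ this gives
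$$
c_i(v)\le Hb_i,\qquad H=(n+1)R+1 .
$$
Suppose $c_i(v)>0$. The mode records this fact, so some earlier round had $e_i\ge1$. Thus $\hat c_i\ge1$ and $b_i\ge2$.

If $b_i$ is finite, then $(b_i/2)^\lambda\le\hat c_i$, so $c_i(v)^\lambda\le(2H)^4\hat c_i$. If $b_i=\infty$, then $c_i(v)^\lambda\le(4^B)^\lambda\le\hat c_i$. This proves (c). ∎

### C. Every tree is scalable

A *grid* is a set $Z\subseteq\{0,\dots,2^B\}$ that contains $0$ and $2^B$ and has at most $B^2$ points. Its *windows* are the open intervals between consecutive points. A height is *free* if it is not in $Z$.

A vector is *sparse* if no window contains two distinct heights of it. It is *central* if, in addition, every free height lies in the open middle third of its window.

We treat central vectors first, then sparse vectors, and then all vectors.

**Lemma 4.** *If all non-leaf nodes are central for one grid $Z$, then the tree is $K_1$-scalable, where $K_1=B^{O(n)}$.*

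*Proof:* Put $\bar h=h$ for $h\in Z$. For a free height $h$, let $\bar h$ be the midpoint of its window. There are fewer than $2B^2$ rounded values.

Rounding moves a height of a central vector by at most one sixth of its window. Two distinct rounded values differ by at least half the sum of their window lengths, where a grid point counts as length 0. Hence heights of central vectors satisfy
$$
\tfrac23(\bar h'-\bar h)\le h'-h\le\tfrac43(\bar h'-\bar h)\qquad\text{whenever }\bar h<\bar h'.\tag{4}
$$

Give a non-leaf node $v$ the mode $\bar x_v$, so that $N\le(2B^2)^n$. Let $I_1,\dots,I_r$ be the windows containing heights of the root.

On an edge between non-leaf nodes, increase $c_i$ as follows. If the parent and the child have heights $h$ and $h'$ in $I_i$, add $\max(0,h'-h)$. Otherwise add the length $|I_i|$. The depth is at most $2^B$, so $c_i\le4^B$. Moreover,
$$
x_v(q)-x_o(p)\le\min\big(c_i(v),\,|I_i|/3\big)\qquad\text{if }x_o(p),x_v(q)\in I_i.\tag{5}
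$$

Use the strategy and the constant $K$ of Lemma 3. Let $v$ be the last chosen node, and let $\Pi'$ be the product before the last round. Let $\bar x_o=s_0,s_1,\dots,s_m=\bar x_v$ be the successive modes.

Fix $p,q$ with $d=D(x_o,x_v)(p,q)>0$. Consider any index path $p=i_0,\dots,i_m=q$ in the product $\Pi'$, and put $g_j=s_j(i_j)$. By (4), $g_m\ge g_0$. If $g_m=g_0$, this value is the midpoint of some $I_i$, because $d>0$.

*Case 1: $g_m>g_0$.* The running maximum of the $g_j$ increases fewer than $2B^2$ times. So some step rises by at least $(g_m-g_0)/(2B^2)$. By (4), that step costs at least $(d/(4B^2))^\lambda$.

*Case 2: all $g_j$ equal the midpoint of $I_i$.* The path costs exactly $\hat c_i$. By (5) and Lemma 3(c), this is at least $d^\lambda/K$.

*Case 3: $g_0=g_m$ is the midpoint of $I_i$, but some $g_j$ differs.* Some step rises by at least $|I_i|/2$, either on leaving upward or on returning from below. By (4) and (5), it costs at least $(|I_i|/3)^\lambda\ge d^\lambda$.

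Thus $B^{O(n)}\Pi'\ge D^\lambda(x_o,x_v)$. Append the last round and use (2). The duration is bounded by Lemma 3(b). ∎

For a vector $x$, let $Z(x)$ consist of $0$, $2^B$, and all numbers $x(p)+d\le2^B$ with $d\in\{0,1,2,4,8,\dots\}$. It has at most $n(B+2)+2\le B^2$ points, so it is a grid.

**Lemma 5.** *If all inner nodes are sparse for $Z=Z(x_o)$, then the tree is $K_2$-scalable, where $K_2=B^{O(n^2)}$.*

*Proof:* Suppose each inner node has at most $r$ distinct free heights. We prove the bound $(6^4\cdot16K_1)^{r+1}$ by induction on $r$. This suffices because $r\le n$.

Cut at the root, the leaves, and all inner nodes that are not central. Cut each resulting piece again at its root, the children of its root, and its leaves. Every subpiece has depth 1 or satisfies Lemma 4. By Lemma 2(a) and (b), each piece is $16K_1$-scalable.

If $r=0$, the outer tree has depth 1 and we are done. Otherwise define, between consecutive grid points $a<b$,
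$$
\psi(h)=\min\big(b,\ \max(a,\ 3h-a-b)\big)\qquad(a\le h\le b).
$$
This map is nondecreasing and 3-Lipschitz, preserves integers, and fixes $Z$. It maps each closed window into itself and sends its two outer thirds into $Z$.

Apply $\psi$ to all heights of the outer tree. The root is unchanged. Inner nodes remain sparse and now have at most $r-1$ distinct free heights. Edge matrices $D$ grow by at most a factor 3.

Finally, let a leaf height $h$ exceed a root height $s$. Let $d$ be the largest power of two with $d\le h-s$. Then $s+d\in Z$, so $\psi(h)-s\ge d\ge(h-s)/2$.

Lemma 2(c) therefore applies with factors 3 and 2. The induction hypothesis and Lemma 2(b) finish the proof. ∎

**Proposition 1.** *Every tree is $B^{O(n^3)}$-scalable.*

*Proof:* Suppose each inner node has at most $r$ distinct heights. We prove the bound $(16K_2)^r$ by induction on $r\le n$. For $r=0$ there are no inner nodes, and Lemma 2(a) applies.

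For $r\ge1$, choose cut nodes from the top down. The root and the leaves are cut nodes. An inner node $v$ is a cut node if $x_v$ is not sparse for $Z(x_u)$, where $u$ is its nearest proper ancestor that is a cut node. Every piece then satisfies Lemma 5.

At an inner cut node $v$, choose heights $a<b$ in one window of $Z(x_u)$. Obtain $y_v$ by replacing every entry $a$ of $x_v$ by $b$. At the root and the leaves, put $y_v=x_v$.

Each height $s$ of $x_u$ satisfies $s>b$ or $s<a$. In the second case, $[a-s,b-s]$ contains no power of two, so $b-s\le2(a-s)$. Since also $y_u\ge x_u$, every outer edge satisfies
$$
D(y_u,y_v)\le D(x_u,y_v)\le2D(x_u,x_v).
$$
The relabeled outer tree has at most $r-1$ distinct heights at each inner node. Apply the induction hypothesis, then Lemma 2(c), then Lemma 2(b). ∎

### D. The power law

**Theorem 2 (scaling).** *There is an absolute, effective constant $c$ with the following property. Consider a distance game of dimension $n$ whose finite entries are at most $w$, where $w\ge1$. Put $\Lambda(k)=(2nw\log k)^{cn^3}$. If $k\ge2$ is an integer, $U(k)<\infty$ and $0<\lambda\le4$, then*
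$$
U\big(k^\lambda/\Lambda(k)\big)\le\Lambda(k)\,U(k)^\lambda .
$$

*Proof:* Unfold an optimal strategy of Max to depth $U(k)$. Label each node with its capped vector, and let its time be its depth. As $U(k)\le(k+1)^n$, we may take $B=\lceil2n\log k\rceil+2$. We have $x_o(p_0)=0$, and every leaf vector is $(k,\dots,k)$.

By (1), the game matrix $M$ on an edge $v\to v'$ satisfies $M\ge D(x_v,x_{v'})$. Its finite entries are integers at most $w$, so $w^3M\ge D^\lambda(x_v,x_{v'})$.

By Proposition 1, the tree is $K$-scalable with $K=B^{O(n^3)}$. Max follows the replay strategy. When it chooses $v$, he plays the move prescribed at $v$, and Min's reply determines the child.

Each round has duration 1, so the replay stops within $KU(k)^\lambda$ rounds. Every entry in row $p_0$ of the actual product is then at least $k^\lambda/(Kw^3)$. For a suitable $c$, we have $Kw^3\le\Lambda(k)$. ∎

*Proof of Theorem 1:* Take the game of Lemma 1 with $w=2n$, and put
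$$
\epsilon(k)=\frac{\log\Lambda(k)}{\log k}.
$$
Choose $k_0=2^{O(n^3\log n)}$ so that, for $k\ge k_0$, the function $\epsilon$ is decreasing, $\epsilon(k)\le\frac12$, and $\epsilon(k^2)\le\frac34\epsilon(k)$.

If $U(k_0)=\infty$, Lemma 1 gives case 1. Otherwise, Theorem 2 with $\lambda=3$ shows that finiteness passes from $U(k)$ to $U(k^2)$ for $k\ge k_0$. Hence $U$ and $T$ are finite everywhere.

In that situation, put $a(k)=\log U(k)/\log k$, which lies in $[0,2n]$. Let $k\ge k_0$ and $k'=k^\mu$ be integers with $\frac12\le\mu\le2$. Theorem 2 with $\lambda=\mu+\epsilon(k)$ gives
$$
\mu\,a(k')\le\epsilon(k)+\big(\mu+\epsilon(k)\big)a(k),
$$
and therefore $a(k')\le a(k)+(4n+2)\epsilon(k)$. Applying this in both directions, we obtain
$$
|a(k')-a(k)|\le(4n+2)\,\epsilon(k)\qquad(k_0\le k\le k'\le k^2).
$$
Summing along $k,k^2,k^4,\dots$ gives $|a(k')-a(k)|\le(16n+8)\epsilon(k)$ for all $k'\ge k\ge k_0$. So $a(k)$ converges to some $\beta$, and
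$$
|a(k)-\beta|\le(16n+8)\,\epsilon(k).\tag{6}
$$
Thus $U(k)$ is within a factor $\Lambda(k)^{16n+8}$ of $k^\beta$. Since $U(k)$ is computable, (6) determines $\beta$ to any given precision.

It remains to return to $T$. A step costs at most 2. If $T(k)\le k/2$ for some $k$, the same supervisor meets the same deadline under every budget, and case 2 holds.

Otherwise, Lemma 1 gives $T(k)=\Theta(U(k+1)+k)$. Case 3 then holds with $\alpha=\max(1,\beta)$, after enlarging $C$ to cover small $k$.

Finally, $T$ is bounded exactly when some deadline can be met with all attacks free of cost. The proof of Lemma 1 applies unchanged when all costs are 0. So this is decided by testing $U(1)<\infty$ in the resulting game. ∎

## V. Exponents That Occur

**Theorem 3.** *For every rational $\alpha\ge1$, there is a plant with $T(k)=\Theta(k^\alpha)$ in which the only attack is the deletion of occurrences of a single event.*

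*Proof:* Consider nondeterministic automata with transition weights 0 and 1. Let $f(u)$ be the least weight of an accepting run on $u$, and put
$$
V_f(k)=\min\{|u|:f(u)\ge k\}.
$$
We first construct $f$ with $V_f(k)=\Theta(k^\alpha)$. The function $f(u)=|u|$ has exponent 1.

Suppose $f$ has exponent $\alpha$. Add a letter $\#$. For $u=u_1\#\cdots u_m\#$ with $m\ge1$, define
$$
f^+(u)=\min\Big(m,\ \min_if(u_i)\Big),\qquad
f^\circ(u)=\min\Big(\min_i|u_i|,\ \sum_if(u_i)\Big).
$$
Give all other words the value 0. Both functions are computed by automata of the same kind, using disjoint union, guessing a block, and restarting at each $\#$.

We have $V_{f^+}(k)=k(V_f(k)+1)$, so $f^+$ has exponent $\alpha+1$.

If $f^\circ(u)\ge k$, then $|u_i|\ge k$ for all $i$. Hence
$$
f(u_i)=O(|u_i|^{1/\alpha})=O(k^{1/\alpha-1}|u_i|),
$$
and summing gives $|u|=\Omega(k^{2-1/\alpha})$. Conversely, choose $j=\Theta(k^{1/\alpha})$ with $V_f(j)\ge k$. Use $\lceil k/j\rceil$ blocks, each a shortest word of value at least $j$. This shows that $f^\circ$ has exponent $2-1/\alpha$.

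On $\rho=\alpha-1$, these operations act as $\rho\mapsto\rho+1$ and $\rho\mapsto\rho/(\rho+1)$. Starting from 0, they generate all nonnegative rationals by the Euclidean algorithm, as in the Calkin–Wilf tree [14].

We now build the plant. Add to the automaton a non-accepting initial sink, which every state can enter on every letter with weight 0. This does not change $f$.

The plant first selects an initial state by an unobservable, uncontrollable event. It then offers the letters, *commit* and *abort*, all controllable and observable.

- A letter is followed by an unobservable, uncontrollable choice of a matching automaton transition. If its weight is 1, an uncontrollable, observable *alarm* follows. The attacker may delete alarms. The plant then offers the controllable events again.
- *Commit* leads to a marked state if the automaton state is non-accepting, and to an unsafe state otherwise.
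- *Abort* leads to a marked state if an alarm has occurred, and to an unsafe state otherwise.

Let $f(u)>k$. A supervisor can play $u$ and then commit, aborting instead if it sees an alarm. If it sees none, the simulated run has weight at most $k$ and is not accepting. Thus $T(k)\le3V_f(k+1)+2$.

Conversely, let a supervisor meet deadline $m$. An unattacked run that stays in the sink must commit after some word $u$ with $|u|\le m$. Every automaton run on $u$ of weight at most $k$ gives the same observations once its alarms are deleted. None of these runs can be accepting, so $f(u)>k$. Thus $T(k)\ge V_f(k+1)$. ∎

**Example 2.** Starting from $f(u)=|u|$, the function $(f^+)^\circ$ gives a plant with $T(k)=\Theta(k^{3/2})$.

## VI. Completion Time for the Small Language

Definition 1 requires every run to finish, but lets the completing string depend on the attack. The small language instead certifies one string that no attack can block. We show that the two requirements behave very differently.

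Let $\Sigma_c^a=\emptyset$. For $s\in L(G)$, let $\Phi_k(s)$ be the set of observations of $s$ with at most $k$ altered readings. Define the small language $L_r$ and the large language $L_a$ as in [1], using $\Phi_k$. Both contain $\varepsilon$, and for $s\sigma\in L(G)$,
$$
\begin{aligned}
s\sigma\in L_r&\iff s\in L_r\ \wedge\ (\forall t\in\Phi_k(s))\ \sigma\in\mathcal S(t),\\
s\sigma\in L_a&\iff s\in L_a\ \wedge\ (\exists t\in\Phi_k(s))\ \sigma\in\mathcal S(t).
\end{aligned}
$$
A supervisor is *safe* if no string of $L_a$ reaches an unsafe state. Let $T_r(k)$ be the least length of a marked string in the small language of a safe supervisor, or $\infty$ if there is none.

**Theorem 4.** *Even with finite attack languages and no actuator attacks, there is a plant with $T_r(k)=2^{\Theta(k)}$, and it is undecidable whether $T_r(k)$ is finite for all $k$.*

*Proof:* Take a deterministic Turing machine that runs forever from a blank one-way tape. Write its configurations $C_1,C_2,\dots$ with an end marker, so that $2\le|C_i|\le|C_{i+1}|\le|C_i|+1$.

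A *row* is a configuration written above its successor, padded if necessary. Its columns are called *tiles*, and the rows form a regular language. Let $\rho_i$ be the row for $(C_i,C_{i+1})$.

Tiles $g,h$ *clash* if the lower symbol of $g$ differs from the upper symbol of $h$. Because of the end markers, $\rho_{i+1}$ is the only row that can be placed below $\rho_i$ without a clash at a common position.

*The plant.* The events $\#,d,a_0,a_1,a_2$ are observable and uncontrollable. An event $e$ and three copies $g^{(0)},g^{(1)},g^{(2)}$ of each tile are controllable and unobservable. The indices of these copies and of the $a_c$ are taken modulo 3.

The first branch of the plant marks the strings $u_1\cdots u_m\#e$ with $m\ge2$. Here
$$
u_i=\#\,g_1^{(i)}d\,g_2^{(i)}d\cdots g_l^{(i)}d
$$
encodes a row $r_i=g_1\cdots g_l$. We require $r_1=\rho_1$ and $r_2=\rho_2$, and the other rows are arbitrary. Each observable event of $u_i$ may be replaced by $a_c$, $a_c^2$ or $a_c^3$, where $c\equiv i$ or $c\equiv i-1$. The final $\#$ is treated as the start of $u_{m+1}$.

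The second branch is entered from the initial state by an unobservable, uncontrollable event. It has no marked states and no attackable transitions. It generates the strings
$$
t=t_0\,a_c^N\,\#\,d^{\,j},\qquad t_0\in\{\#,d\}^*\#,\quad N\ge1,\quad j\ge0.\tag{7}
$$
After such a string, $e$ leads to an unsafe state. So does $g^{(c+1)}h^{(c+2)}$ whenever $g,h$ clash.

Fix a marked string $s$. A supervisor has $s\in L_r$ exactly when it enables $\sigma$ at every $t\in\Phi_k(s')$, for every prefix $s'\sigma$ of $s$. As in [1], it suffices to consider the supervisor that enables no other controllable events.

Suppose (7) is an observation of a prefix of $s$. Then $t_0$ is unaltered and ends at the first event of some $u_i$. The factor $a_c^N$ cannot meet three consecutive blocks. So it replaces either

- all occurrences of $d$ in $u_i$; or
- these together with all observable events of $u_{i+1}$.

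Hence the only tiles enabled at $t$ are those at position $j+1$ of $r_{i+1}$ and $r_{i+2}$. The event $e$ is enabled only if all occurrences of $d$ in $u_m$ can be replaced within the budget.

Let $R(k)$ be the total length of $\rho_1,\dots,\rho_m$, where $m\ge2$ is least with $|\rho_m|>k$. Put $R(k)=\infty$ if there is no such $m$.

*Upper bound.* Use these rows in $s$. On the second branch, neither $e$ nor a clashing pair is enabled. Hence $T_r(k)\le3R(k)+2$.

*Lower bound.* Suppose the supervisor is safe, $r_i=\rho_i$, $r_{i+1}=\rho_{i+1}$, and $2|\rho_{i+1}|+1\le k$. Take $c\equiv i$ and
$$
N=|\rho_i|+|\rho_{i+1}|+1\le\min(k,\,3|\rho_i|).
$$
Both replacements above are then possible within the budget. Safety forces $m\ge i+2$, since otherwise $e$ is enabled on the second branch. It also excludes every clash between $r_{i+1}$ and $r_{i+2}$, so $r_{i+2}=\rho_{i+2}$. By induction,
$$
R\big((k-1)/2\big)\le T_r(k)\le3R(k)+2 .
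$$

A machine that counts in binary has $R(k)=2^{\Theta(k)}$, which proves the first claim.

For the second, simulate a given machine and visit a new cell after each simulated step. If the given machine halts, loop in place. Then $T_r$ is finite everywhere exactly when the given machine does not halt. ∎

## VII. Conclusion

For finite plants with finite attack languages, this paper establishes four results. (1) Strategies in distance games can be rescaled with polylogarithmic loss. (2) The optimal deadline against $k$ attacks is eventually infinite, bounded, or $k^\alpha$ up to polylogarithmic factors with $\alpha$ computable. (3) Every rational $\alpha\ge1$ occurs. (4) The completion time certified by the small language can be exponential, and its finiteness for all budgets is undecidable.

We have not proved that $\alpha$ is always rational, or that the polylogarithmic factors can be removed. Infinite attack languages, in which one attack can forge an arbitrarily long observation, also remain to be treated.
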